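# Soundness of Score-Based Local Structure Discovery: A Proof by Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based local learning finds the Markov blanket of a target variable by fitting optimal Bayesian networks to small sets of variables. Niinimäki and Parviainen (2012) introduced such an algorithm, SLL, and derived its correctness in the large-sample limit from two conjectures. We first prove this conditional guarantee in a few lines. We then add one assignment to SLL and prove the full guarantee without any conjecture. The proof sorts the nodes of an optimal network by exchanging consecutive nodes. Some change to the algorithm is unavoidable: six-node examples refute both conjectures and show that the published SLL can return a wrong blanket in the limit.

## 1 INTRODUCTION

A Bayesian network describes a joint distribution with the help of a directed acyclic graph (DAG). Searching for the best DAG on all variables is expensive, and local methods therefore aim only at the Markov blanket of a target. Aliferis et al. (2010) developed a framework for doing this with independence tests. The SLL algorithm of Niinimäki and Parviainen (2012) uses exact score maximization on subsets of the variables instead.

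The main claim about SLL is that it finds every Markov blanket correctly in the limit. Niinimäki and Parviainen state this as their Conjecture 9 and reduce it to their Conjectures 5 and 8. The reduction goes through their Lemma 6 and a lemma of Aliferis et al. The obstacle to a complete proof is that the variables outside the current subset are hidden, so an optimal network can contain false arcs.

Later work met the same obstacle. The S²TMB algorithm of Gao and Ji (2017) dispenses with the symmetry checks of SLL and is proved correct under one conjecture. Gao et al. (2017) analyze a related local step inside a global algorithm. Ng et al. (2021) run exact search on sets containing the blanket and the grandparents of the target, and support its correctness by an informal argument and experiments.

In this paper we prove the guarantee in two forms. For SLL as published, we prove the conditional statement at its original strength (Lemma 3). For SLL with one added assignment, we prove it for every target and every processing order, under the original assumptions on the data and the score and with no conjecture (Theorem 7). We do not prove the unconditional statement for the published algorithm, because it is false (Section 4).

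The added assignment revises the neighbors while the spouses are sought, an idea that we take from S²TMB. Our contribution is the proof. A single sorting argument replaces both conjectures, the lemma of Aliferis et al. and the symmetry checks, and it handles neighbors and spouses together. It relies only on three textbook facts about DAGs.

## 2 PRELIMINARIES

### 2.1 BAYESIAN NETWORKS

We write $uv$ for an arc from $u$ to $v$, and $A_v$ for the parent set of $v$ in a DAG $A$. The *neighbors* $H^A(v)$ are the parents and children of $v$. The *spouses* $S^A(v)$ are the other nodes that share a child with $v$.

Throughout, $G$ is the data-generating DAG, on a set $N$ of $n\ge 2$ nodes, and the word *true* refers to $G$. The *Markov blanket* of $t$ is $B(t)=H^G(t)\cup S^G(t)$.

For $X\subseteq N$, let $\mathrm{An}(X)$ consist of $X$ and all its true ancestors. The *moral graph* $M(X)$ is the undirected graph on $\mathrm{An}(X)$ in which two nodes are joined if they are adjacent in $G$ or have a common true child in $\mathrm{An}(X)$. If $X\subseteq Y$, then $M(X)$ is a subgraph of $M(Y)$.

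A path in $G$ is *open* given $W$ if each head-to-head node on it is in $\mathrm{An}(W)$ and no other node on it is in $W$. Two sets are *d-separated* by $W$ if no open path joins them. Note that this is a condition on each pair of their members separately. We use the following facts.

- **(F1)** For disjoint $X,Y,W$, the set $W$ d-separates $X$ and $Y$ in $G$ if and only if it meets every path from $X$ to $Y$ in $M(X\cup Y\cup W)$ (Lauritzen et al., 1990).
- **(F2)** Markov equivalent DAGs have the same skeleton and v-structures (Verma and Pearl, 1990). Hence they give each node the same neighbors and spouses.
- **(F3)** If $A_x=A_y\cup\{y\}$, then reversing the arc $yx$ gives a Markov equivalent DAG (Chickering, 1995). Such an arc is called *covered*.

### 2.2 CONSISTENT SCORING CRITERION

Let the data come from a distribution $p$, and let adding an arc $uv$ to a DAG $A$ on $Z\subseteq N$ give another DAG. A score is *locally consistent* if, in the limit, every such addition strictly raises the score when $u\not\perp_p v\mid A_v$ and strictly lowers it when $u\perp_p v\mid A_v$. It is *score equivalent* if it is constant on Markov equivalence classes. BDeu is the standard example (Heckerman et al., 1995; Chickering, 2002).

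A DAG on $Z$ is *optimal* if no DAG on $Z$ scores higher. The procedure OPTIMALNETWORK$(Z)$ returns an optimal DAG. We make the two assumptions of Niinimäki and Parviainen throughout.

**Assumption 1.** *The samples are drawn independently from $p$, and the conditional independencies of $p$ are exactly the d-separations of $G$.*

**Assumption 2.** *The score is locally consistent and score equivalent.*

Local consistency concerns finitely many comparisons, so with probability tending to one they all come out correctly. We fix data for which they do. Everything below is deterministic, and this is the sense in which the results hold in the limit.

## 3 LOCAL LEARNING ALGORITHM

SLL has one phase for neighbors and one for spouses. We treat the first phase, then describe optimal networks on arbitrary subsets, and finally apply the description to the second phase.

### 3.1 FINDING PARENTS AND CHILDREN

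The first phase visits the nodes one at a time and keeps those that are adjacent to the target in the latest optimal network.

**Algorithm 1** FIRSTPHASE$(t)$

1. $H\leftarrow\emptyset$
2. **for all** $v\in N\setminus\{t\}$, in any order, **do**
3. &emsp; $A\leftarrow$ OPTIMALNETWORK$(\{t,v\}\cup H)$
4. &emsp; $H\leftarrow H^A(t)$
5. **return** $H$

Write $H(t)$ for the output. A symmetry check then gives $H^*(t)=\{v\in H(t): t\in H(v)\}$. Conjecture 5 of Niinimäki and Parviainen asserts the following for every target $t$.

**(C5)** No $v\in H(t)$ is independent of $t$ given a subset of $H^G(t)\setminus\{v\}$.

The next lemma contains their Lemmas 3 and 6. Its first half follows their argument. In the second half, the Markov condition takes the place of the lemma of Aliferis et al.

**Lemma 3.** *For every $t$ we have $H^G(t)\subseteq H^*(t)\subseteq H(t)$. If (C5) holds, then $H^*(t)=H^G(t)$.*

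*Proof.* True neighbors are dependent given any set of other nodes. A DAG in which they are non-adjacent is therefore improved by joining them in the direction of a topological order. So neither ever discards the other.

If $u$ and $v$ are not true neighbors, let $v$ be the later one in a topological order of $G$. Then $u\perp_p v\mid G_v$. Thus (C5) gives $u\notin H(v)$, and the symmetry check removes the pair. □

Their Conjecture 8 says that the spouses reported by SLL are correct. So Lemma 3 already proves their conditional guarantee: Conjectures 5 and 8 imply that SLL returns $B(t)$. From here on we assume neither conjecture.

### 3.2 SORTING AN OPTIMAL NETWORK

An optimal network is determined by any one of its topological orders. This is the familiar construction of a minimal independence map from an order (Pearl, 1988), stated for moral graphs. The use of local consistency in the presence of hidden variables goes back to Chickering and Meek (2002).

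**Lemma 4.** *Let $A$ be an optimal DAG, and let $P$ be the set of nodes before $x$ in a topological order of $A$. A node $u\in P$ belongs to $A_x$ if and only if $M(P\cup\{x\})$ has a path from $x$ to $u$ with no inner node in $P$.*

*Proof.* Adding an arc from $P$ to $x$ cannot raise the score, so $A_x$ d-separates $x$ from each node of $P\setminus A_x$. By (F1), a path from $x$ in $M(P\cup\{x\})$ can therefore first enter $P$ only at a node of $A_x$. This proves sufficiency.

Let $u\in A_x$. Deleting $ux$ cannot raise the score, so $u\not\perp_p x\mid A_x\setminus\{u\}$. By (F1), some path from $x$ to $u$ in $M(A_x\cup\{x\})\subseteq M(P\cup\{x\})$ avoids $A_x\setminus\{u\}$. Its first node in $P$ belongs to $A_x$ and hence is $u$. □

Given an order, call a node *late* if one of its true descendants comes before it. Call the order *sorted* if no node is late. If $x$ has predecessor set $P$ and is not late, then it has no true child in $\mathrm{An}(P\cup\{x\})$. In that case,

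$$\text{the neighbors of } x \text{ in } M(P\cup\{x\}) \text{ are exactly } G_x, \text{ and they are pairwise adjacent.}\tag{1}$$

The following lemma is the key step. Exchanging consecutive nodes and reversing covered arcs are standard moves in order-based search (Teyssier and Koller, 2005; Solus et al., 2021; Lam et al., 2022). Consistency proofs for such searches usually invoke Chickering's (2002) proof of Meek's conjecture. Here (1) lets us find the right move directly, even with hidden variables.

**Lemma 5.** *Every optimal DAG on a set $Z\subseteq N$ is Markov equivalent to an optimal DAG with a sorted topological order.*

*Proof.* All DAGs equivalent to the given one are optimal. Among these DAGs and their topological orders, choose a DAG $A$ and an order that minimize the sum of the positions of the late nodes. Suppose that some node is late. Let $x$ be the first such node, $y$ the node immediately before it, and $W$ the set of nodes before $y$. Since $x$ is late, $x\in\mathrm{An}(W\cup\{y\})$. Thus Lemma 4 describes both $A_x$ and $A_y$ by the same graph
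$$M=M(W\cup\{y\})=M(W\cup\{y,x\}).$$

We claim that the arc $yx$, if present, is covered. Call two nodes *linked* if a path in $M$ with no inner node in $W$ joins them. If $yx\in A$, then $x$ and $y$ are linked, so they are linked to the same nodes of $W$. By Lemma 4 these nodes form $A_y$. Since $y$ is not late, (1) shows that a path through $y$ can skip $y$. By Lemma 4 again, the same nodes form $A_x\setminus\{y\}$. This proves the claim.

Now exchange $x$ and $y$ in the order, and reverse $yx$ if it is present. By (F3) we obtain a topological order of an equivalent DAG. The node $y$ does not become late, since it has no true child in $\mathrm{An}(W\cup\{y,x\})$. The late node $x$ moves one place earlier, and all other nodes keep their predecessor sets. So the sum decreases, a contradiction. □

Let $A$ be an optimal DAG on $Z$ with a sorted order, and let $x\in Z$. Every true parent of $x$ in $Z$ comes before $x$. Hence (1) and Lemma 4 give

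$$G_x\cap Z\subseteq A_x,\qquad\text{and}\qquad A_x=G_x\ \text{ if } G_x\subseteq Z.\tag{2}$$

We can now read off the structure around the target.

**Lemma 6.** *Let $A$ be an optimal DAG on a set $Z\supseteq\{t\}\cup H^G(t)$.*

*(a) We have $H^G(t)\subseteq H^A(t)$ and $B(t)\cap Z\subseteq H^A(t)\cup S^A(t)$.*

*(b) If $B(t)\subseteq Z$, then $H^A(t)=H^G(t)$ and $S^A(t)=S^G(t)$.*

*Proof.* By Lemma 5 and (F2), we may assume that $A$ has a sorted order. By (2), $A$ contains every true arc within $Z$, which gives (a).

For (b), statement (2) shows that $t$ and its true children have the same parents in $A$ as in $G$. It remains to show that every child $x$ of $t$ in $A$ is a true child. Let $P$ be the predecessor set of $x$. Take the path from $t$ to $x$ given by Lemma 4, and let $z$ be the node after $t$ on it. As $z$ is adjacent to $t$ in a moral graph, $z\in B(t)\subseteq Z$. As $z$ lies in $\mathrm{An}(P\cup\{x\})$ and is not late, $z\in P\cup\{x\}$. The path has no inner node in $P$, so $z=x$. Now (1) gives $t\in G_x$. □

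### 3.3 FINDING THE MARKOV BLANKET

By Lemma 6, it suffices to bring the whole blanket into the last call of OPTIMALNETWORK. The second phase does so by visiting the neighbors of the neighbors.

**Algorithm 2** SECONDPHASE$(t)$

1. $H\leftarrow H^*(t)$, $\;S\leftarrow\emptyset$
2. $O\leftarrow\big(\bigcup_{u\in H}H^*(u)\big)\setminus(H\cup\{t\})$
3. **for all** $v\in O$, in any order, **do**
4. &emsp; $A\leftarrow$ OPTIMALNETWORK$(\{t,v\}\cup H\cup S)$
5. &emsp; $S\leftarrow S^A(t)$
6. &emsp; $H\leftarrow H^A(t)$ &emsp; *(the added assignment)*
7. **return** $H$ and $S$

The published SLL has no line 6. Instead, it finishes with a second symmetry check, which adds $v\notin H^*(t)$ to the spouses of $t$ if the run for $v$ reports $t$ as a spouse.

**Theorem 7.** *Under Assumptions 1 and 2, in the limit of large sample size, Algorithm 2 returns $H=H^G(t)$ and $S=S^G(t)$ for every target $t$ and all processing orders. In particular, $H\cup S$ is the Markov blanket of $t$.*

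*Proof.* By the first part of Lemma 3, initially $H^G(t)\subseteq H$ and $B(t)\subseteq H\cup O$. By Lemma 6(a), the true neighbors stay in $H$, and a member of $B(t)$ that has taken part in a call stays in $H\cup S$. If $O\neq\emptyset$, the last call therefore contains $B(t)$, and Lemma 6(b) gives the result.

If $O=\emptyset$, then $B(t)\subseteq H^*(t)\subseteq H(t)$, so the last call of Algorithm 1 contained $B(t)$. Lemma 6(b) gives $H(t)=H^G(t)$. Hence $H=H^G(t)=B(t)$, and $S=\emptyset$ is correct. □

The second symmetry check would leave this output unchanged. The first one can be dropped as well, since the proof uses only $H^G(u)\subseteq H^*(u)\subseteq H(u)$. The proof also applies if $O$ is enlarged to all nodes outside $H\cup\{t\}$.

### 3.4 TIME AND SPACE REQUIREMENT

Line 6 may change the sizes of the subproblems, but it adds no calls. There are $O(n^2)$ calls in total, and dynamic programming solves each in $O(n^22^n)$ time and $O(n2^n)$ space (Silander and Myllymäki, 2006). The worst-case bounds of SLL, $O(n^42^n)$ time and $O(n2^n)$ space, are thus unchanged.

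## 4 COUNTEREXAMPLES

We now consider SLL as published. The examples work for every distribution and score satisfying Assumptions 1 and 2. Such distributions exist for every DAG (Meek, 1995).

By Lemma 5 and (F2), we may take each optimal network to have a sorted order. By Lemma 4 and (F1), two nodes are then adjacent exactly when $G$ has a path between them that is open given the other predecessors of the later node.

### 4.1 A WRONG MARKOV BLANKET

Let $G$ consist of the arcs
$$t\to u\to v\to x\to s,\qquad w\to u,\qquad w\to x,\qquad t\to s.$$
Then $B(t)=\{u,s,w,x\}$. Every sorted order is a restriction of $t,w,u,v,x,s$, up to exchanging $t$ and $w$. These two nodes are independent and come first, so they are never adjacent.

*The first phase is correct.* The last call of any run contains the target and its true neighbors. By (2), the only earlier nodes adjacent to the target are its true parents. So the symmetry check removes every false pair, and $H^*=H^G$.

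*The second phase fails.* For the target $t$ we have $O=\{x,w,v\}$. Process these nodes in this order. The first call is on $\{t,u,x,s\}$. The path $t\to u\leftarrow w\to x$ is open given $u$, so $x$ is adjacent to $t$. It is therefore not a spouse in this network, and without line 6 it is discarded.

The last call contains $t,u,v,s$ but not $x$. By (2), $A_v=\{u\}$ and $ts\in A$. The open path $v\to x\to s$ gives $vs\in A$. Thus $v$ is reported as a spouse of $t$, although $v\notin B(t)$. The second symmetry check only adds nodes, so **Conjectures 8 and 9 of Niinimäki and Parviainen are false.**

*Condition (C5) holds in this example.* It remains to check the seven non-adjacent pairs other than $\{t,w\}$, with the earlier node as the target. The pairs $(t,v)$, $(w,v)$ and $(u,x)$ are non-adjacent in the last call by (2). So is $(u,s)$, because $t,w,v$ block every path from $u$ to $s$. In the other three pairs, some path is open given any set $X$ of true neighbors of the target:

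| Pair | Open path given $X$ |
|---|---|
| $(t,x)$ | $t\to u\to v\to x$ if $u\notin X$; otherwise $t\to u\leftarrow w\to x$ |
| $(w,s)$ | $w\to x\to s$ if $x\notin X$; otherwise $w\to u\leftarrow t\to s$ |
| $(v,s)$ | $v\to x\to s$ if $x\notin X$; $\;v\leftarrow u\leftarrow t\to s$ if $u\notin X$; otherwise $v\to x\leftarrow w\to u\leftarrow t\to s$ |

Their Lemma 7 states that Conjecture 5 excludes false spouses. The example refutes this when the conjecture is read as a hypothesis on the instance at hand. Their proof treats both edges of a learned v-structure as true edges, which fails for $vs$.

### 4.2 THE CONJECTURE ON POTENTIAL NEIGHBORS

Let $G$ consist of $t\to a\leftarrow \ell\to b\leftarrow r$ and a sixth node $c$ with arcs to $t,a,b,r$. Run Algorithm 1 for the targets $t$ and $r$, each time with $\ell$ first and $c$ last.

Both runs discard $\ell$, which is independent of the target. Until $c$ arrives they discard nothing else, since the paths through $c$ are open. So both runs end with a call on $\{t,a,b,r,c\}$, and with any fixed rule for breaking ties they obtain the same network.

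By symmetry, assume that $a$ precedes $b$ in its sorted order. Then $t\to a\leftarrow\ell\to b$ is open given the other predecessors of $b$, so $b\in H(t)$. But $G_t=\{c\}$ and $b$ is not a descendant of $t$, so $t\perp_p b\mid c$. Hence **Conjecture 5 is false** as a general statement.

## 5 DISCUSSION

The soundness of score-based local learning comes from one property: up to Markov equivalence, an optimal network on any subset respects the true ancestral order. Such a network loses no available member of the blanket as long as the true neighbors are present, and it is exact around the target once the whole blanket is present. The published SLL can fail because it discards a true spouse that temporarily looks like a neighbor.

Our results concern exact optimization in the limit. They say nothing about the effect of the added assignment at finite sample sizes, which would have to be measured experimentally.
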